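# Semantic Width Under Unary Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Under keys over unary and binary predicates, it is NP-complete to decide whether a conjunctive query (CQ) has an acyclic reformulation, and reformulations of linear size suffice. We determine how far this result of Barceló, Gottlob and Pieris extends, for constant-free CQs under unary functional dependencies.

We first consider reformulations of treewidth, or generalized hypertree width, at most $k\ge2$. Deciding whether one exists is PSPACE-complete when $k$ is part of the input, already for three binary predicates and two keys. In the worst case, the smallest such reformulation of a query of size $n$ has size $n^{\Theta(k)}$. Doubling the width (to $2k+1$ for treewidth) always permits polynomial size, and no smaller constant factor does unless NP = PSPACE. For each fixed $k\geq 2$ the problem is NP-complete over arbitrary schemas, which replaces the known doubly exponential and elementary upper bounds.

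Acyclicity behaves differently once a ternary predicate is present. Under one unary dependency it is still NP-complete, although reformulations may have to be exponentially large. Under two unary keys it is undecidable.

## 1. Introduction

Keys can make a CQ equivalent to one of much smaller width, which is then cheaper to evaluate. Barceló, Gottlob and Pieris [3] started the study of this kind of optimization, with acyclic CQs as the target. For keys over unary and binary predicates, they showed that the chase preserves acyclicity. This yields reformulations of linear size, and membership in NP.

Their argument needs both restrictions: the target has width one, and the predicates have arity at most two. We ask what happens without them. We keep the constraints *unary*, meaning that one attribute determines another. Let $w$ be either treewidth (tw) or generalized hypertree width (ghw).

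> **PROBLEM:** $\mathsf{SemWidth}(w)$
>
> **INPUT:** A constant-free CQ $q$, a set $\Sigma$ of unary functional dependencies (FDs), and $k\ge2$.
>
> **QUESTION:** Is $q$ equivalent under $\Sigma$ to a CQ $q'$ with $w(q')\le k$?

Three questions guide the paper.

*Complexity:* Is this problem harder than CQ containment under FDs, which is NP-complete?

*Size:* How large must $q'$ be, and does it help to accept a somewhat larger width?

*Arity:* Does the result for acyclicity survive the addition of a ternary predicate?

**What is known.** Without constraints, the problem is NP-complete for each fixed width [6, 2]. Figueira [8] proved that equivalence to a CQ of bounded treewidth under unary FDs is decidable in doubly exponential time, over schemas of bounded arity. Barceló, Figueira, Gottlob and Pieris [2] obtained an elementary upper bound for fixed ghw under keys over unary and binary predicates. They also proved that semantic acyclicity is undecidable under general equality-generating dependencies. We know of no published lower bound above NP for unary FDs.

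**Why reformulations grow.** Without constraints, the core of a query is an optimal reformulation. With keys, it pays to duplicate variables and let the keys merge them again.

*Example 1.* Suppose that the first attribute of each binary predicate $F_i$ is a key. The query
$$\bigwedge_{i\le n}F_i(x,y_i)\ \wedge\bigwedge_{i<j\le n}E(y_i,y_j)$$
is a core of treewidth $n$. Under the keys it is equivalent to
$$\bigwedge_{i<j\le n}\big(F_i(x,y_{ij})\wedge F_j(x,y_{ji})\wedge E(y_{ij},y_{ji})\big),$$
which has treewidth two. A bag that holds $x$ implicitly holds every $y_i$. ∎

**Contributions.** All results concern constant-free CQs.

*Lower bounds:* These hold over a fixed schema of three binary predicates, two of which have a key.

- $\mathsf{SemWidth}(w)$ is PSPACE-hard, even with a gap of $2-\varepsilon$ in the width (Theorem 9).
- Reformulations of width $k$ may need size $n^{\Omega(k)}$ (Theorem 10). This bound is unconditional.

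*Matching upper bounds:* These hold for all unary FDs over arbitrary schemas (Theorems 6 and 7).

- $\mathsf{SemWidth}(w)$ is in PSPACE, and it is NP-complete for every fixed $k\ge2$.
- For $k\geq 2$, size $n^{O(k)}$ always suffices. Size $O(n^5)$ suffices if we accept ghw $2k$, respectively treewidth $2k+1$.

*Results for acyclicity:* Example 4 of [3] shows that one key and one ternary predicate can make the chase destroy acyclicity. Over that same schema, we show that acyclic reformulations may have to be exponentially large (Theorem 14). Nevertheless, semantic acyclicity under a single unary FD is NP-complete (Theorem 15). A second key makes it undecidable (Theorem 18).

It is remarked in [3, Section 6.2], with reference to [8], that the NP result extends to unary FDs over arbitrary schemas. Theorem 18 shows that this fails for acyclicity as defined in [3]. Figueira's theorem concerns treewidth and is not affected.

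**Origin of the techniques.** Measuring a bag by the variables that functionally determine it goes back to Adler's closure tree-width [1]. Closures also underlie the dichotomies for self-join-free queries in [4, 7]. Our decompositions constrain the closures of the *intersections* of adjacent bags, and this makes them characterize semantic width exactly.

Rebuilding a query from separate loops, as in Lemma 4, is an instance of Stallings folding [14]. Our hardness results start from known reconfiguration problems [9, 10], and the doubling of the width mirrors the 2-approximation for set cover reconfiguration in [11]. Section 5 uses the usual unravelling behind the existential 1-cover game [5], and a standard covering-space argument.

**Organization.** Section 2 fixes notation. Section 3 characterizes semantic width and derives the upper bounds. Section 4 proves the lower bounds, Section 5 treats acyclicity, and Section 6 concludes. One proof is given in the appendix.

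## 2. Preliminaries

**Queries and width.** An *instance* is a possibly infinite set of atoms over variables. A Boolean CQ is a finite nonempty instance. Its *size* is its number of variable occurrences. We write $H\to G$ if there is a homomorphism from $H$ to $G$.

A *tree decomposition* of $H$ is a tree with a bag $B(t)$ of variables at each node. Each atom must lie within a bag, and the nodes whose bags contain a given variable must form a subtree.

A set of variables is *$k$-small* for tw if it has at most $k+1$ elements. It is $k$-small for ghw if it is covered by at most $k$ atoms of the query. Then $w(H)\le k$ means that $H$ has a tree decomposition with $k$-small bags. Note that $\mathrm{ghw}\le\mathrm{tw}+1$. By contracting edges between nested bags, we may assume that a decomposition has at most $|\mathrm{var}(H)|$ nodes.

An instance is *acyclic* if it has a *join tree*, that is, a tree decomposition in which each bag is the variable set of an atom. For CQs this is equivalent to having ghw one. We often use the *Helly property*: finitely many pairwise intersecting subtrees of a tree have a common node.

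**Unary FDs and the chase.** A *unary FD* has the form $\varphi=P:i\to j$, where $i\neq j$ are positions of the predicate $P$. For binary $P$ it is a *key*. Throughout, $\Sigma$ is a finite set of unary FDs.

An instance has an *arc* $x\to_\varphi y$ if one of its $P$-atoms has $x$ at position $i$ and $y$ at position $j$. It satisfies $\Sigma$ if $\to_\varphi$ is a partial function for each $\varphi\in\Sigma$. The *closure* $\mathrm{cl}(X)$ consists of the variables reachable from $X$ by directed paths of arcs, including $X$ itself. A *walk* may traverse arcs in either direction. Its *net length* is the number of forward steps minus the number of backward steps.

For an instance $H$, let $\sim$ be the least equivalence relation such that
$$x\sim x',\quad x\to_\varphi y,\quad x'\to_\varphi y'\quad\text{imply}\quad y\sim y'.$$
Then $\mathrm{chase}(H)$ is the quotient of $H$ by $\sim$, and $[x]$ is the class of $x$. Every homomorphism from $H$ to an instance satisfying $\Sigma$ factors through $\mathrm{chase}(H)$. For finite $H$, the chase is computable in polynomial time.

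**Reformulations.** A *reformulation* of $q$ is a CQ $H$ that is equivalent to $q$ on the databases satisfying $\Sigma$. This holds iff $H\to\mathrm{chase}(q)$ and $q\to\mathrm{chase}(H)$; see [3, Lemma 1]. A CQ is *semantically acyclic* if it has an acyclic reformulation.

A CQ $G$ is *reduced* if it satisfies $\Sigma$ and all its endomorphisms are bijective. Every $q$ is equivalent to a reduced CQ that is no larger, namely the core of $\mathrm{chase}(q)$. If $H$ is a reformulation of a reduced $G$, there are homomorphisms
$$h:H\to G,\qquad g:G\to\mathrm{chase}(H),\qquad\text{with } h(x)=a\text{ for all }x\in g(a).\tag{1}$$
Indeed, any two such homomorphisms compose to an automorphism of $G$, and we can precompose $g$ with its inverse.

We work with Boolean CQs. Free variables, which count towards the width as in [3] and may repeat in the head, reduce to this case. Mark the $i$-th free variable $x_i$ by a fresh unary predicate $P_i$. From a reformulation $H$ of the marked query, take a homomorphism $g$ from that query to $\mathrm{chase}(H)$. Select a $P_i$-marked member of $g(x_i)$ as the $i$-th free variable, and drop all marks. Neither marking nor unmarking increases the width.

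## 3. Scaffolds

Example 1 suggests that a decomposition need not store a variable as long as it stores one that determines it. The following definition makes this precise.

**Definition 1 (Scaffold).** Let $G$ be a CQ that satisfies $\Sigma$. A *scaffold* for $G$ consists of a finite tree, a *label* $\beta(t)\subseteq\mathrm{var}(G)$ for each node $t$, and a node $t_\alpha$ at which each atom $\alpha$ is *placed*. A variable *crosses* an edge if it occurs in atoms placed on both sides of that edge. We require:

1. $\mathrm{var}(\alpha)\subseteq\beta(t_\alpha)$ for each atom $\alpha$; and
2. every variable that crosses an edge $st$ belongs to $\mathrm{cl}(\beta(s)\cap\beta(t))$.

The scaffold has *$w$-width at most $k$* if all its labels are $k$-small in $G$. ∎

The nodes whose labels contain a given variable need not be connected.

**Proposition 1.** *Let $G$ be reduced, $w\in\{\mathrm{tw},\mathrm{ghw}\}$ and $k\ge2$. Then $G$ has a reformulation $H$ with $w(H)\le k$ iff it has a scaffold of $w$-width at most $k$.*

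The two directions are Lemmas 3 and 4. We begin by locating the reason for each identification that the chase makes. Given a homomorphism $h:H\to G$ and $a\in\mathrm{var}(G)$, let $H_a$ be the graph formed by the variables $x$ with $a\in\mathrm{cl}(h(x))$ and the arcs between them.

**Lemma 2.** *Let $h:H\to G$, where $G$ satisfies $\Sigma$. If $x\sim y$, then $h(x)=h(y)$, and $H_{h(x)}$ contains a walk of net length zero from $x$ to $y$.*

*Proof.* The conclusion defines an equivalence relation, so it suffices to check that it is closed under the chase rule. Suppose that it relates $x$ and $x'$, with common image $a$, and that $x\to_\varphi y$ and $x'\to_\varphi y'$. Since $G$ satisfies $\varphi$, the variables $y,y'$ have a common image $b$, and $a\to_\varphi b$. Hence $H_a\subseteq H_b$. Go backward from $y$ to $x$, follow the given walk to $x'$, and go forward to $y'$. □

**Lemma 3.** *Let $G$ be reduced and $k\ge1$. If a reformulation $H$ of $G$ has a tree decomposition with $k$-small bags, then $G$ has a scaffold on the same tree with $k$-small labels.*

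*Proof.* Take $h,g$ as in (1), and put $\beta(t)=h(B(t))$. These sets are $k$-small. For each atom $\alpha=P(a_1,\dots,a_r)$ of $G$, there is an atom $P(x_1,\dots,x_r)$ of $H$ with $x_i\in g(a_i)$. Place $\alpha$ at a node whose bag contains this atom. Condition 1 follows.

Suppose that $a$ crosses $st$. Then bags on both sides of $st$ contain members of $g(a)$. By Lemma 2, these are joined by a walk in $H_a$. Consecutive variables of the walk share an atom, so the walk contains some $z\in B(s)\cap B(t)$. Now $h(z)\in\beta(s)\cap\beta(t)$ and $a\in\mathrm{cl}(h(z))$. □

**Lemma 4.** *Let $G$ satisfy $\Sigma$ and have size $n$, and let $k\ge2$. If $G$ has a scaffold of $w$-width at most $k$ with $N$ nodes, then it has a reformulation $H$ of size $O(Nn^4)$ with $w(H)\le k$.*

The proof uses a gluing argument that we need again in Section 5. A map $e$ on a closed set $X$ *preserves arcs* if $b\to_\varphi c$ and $b\in X$ imply $e(b)\to_\varphi e(c)$.

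**Lemma 5.** *Consider a scaffold for $G$, an instance $I$ satisfying $\Sigma$, and arc-preserving maps $e_t:\mathrm{cl}(\beta(t))\to\mathrm{var}(I)$. Suppose that $e_s$ and $e_t$ agree on $\beta(s)\cap\beta(t)$ for each edge $st$, and that $e_{t_\alpha}(\alpha)\in I$ for each atom $\alpha$. Then $G\to I$.*

*Proof.* Arcs are functional in $I$, so $e_s$ and $e_t$ agree on $\mathrm{cl}(\beta(s)\cap\beta(t))$. By condition 2, the value $e_{t_\alpha}(a)$ is therefore the same for all atoms $\alpha$ that contain $a$. These values define a homomorphism. □

*Proof of Lemma 4.* Introduce a variable $a^t$ for each node $t$ and each $a\in\beta(t)$. Identify $a^s$ with $a^t$ whenever $st$ is an edge and $a\in\beta(s)\cap\beta(t)$. A *copy at $t$* of an atom replaces each $a\in\beta(t)$ by $a^t$, and its other variables by fresh ones. The query $H$ has three kinds of atoms. Variables that occur in none of them are discarded at the end.

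(a) For each atom $\alpha$ of $G$, add a copy of $\alpha$ at $t_\alpha$.

(b) If $w=\mathrm{ghw}$, add for each $t$ copies at $t$ of at most $k$ atoms that cover $\beta(t)$.

(c) For each $t$ and each $c\in\mathrm{cl}(\beta(t))$, fix a shortest directed path $Q_c$ from $\beta(t)$ to $c$. For each arc $b\to_\varphi c$ with $b\in\mathrm{cl}(\beta(t))$, add the following *chain*.

- Let $a_0,\dots,a_\ell$ be the walk that follows $Q_b$, then this arc, and then $Q_c$ backward.
- Put $z_0=a_0^t$ and $z_\ell=a_\ell^t$. Let the other $z_i$ be fresh and distinct, except that both ends of the arc $b\to_\varphi c$ receive the same variable if $b=c$.
- For each step $i$, take an atom of $G$ that witnesses it. Rename $a_{i-1},a_i$ to $z_{i-1},z_i$, and its other variables to fresh ones. Add the resulting atom $\gamma_i$.

There are at most $n^2$ arcs, and each chain has size $O(n^2)$. This gives the size bound.

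*Width.* Give node $t$ the bag $\{a^t:a\in\beta(t)\}$, together with the variables of its atoms of kind (b). This bag is $k$-small and contains the atoms of kind (a) at $t$. For each chain at $t$, attach to $t$ a path of bags indexed by $i=1,\dots,\ell$.

- For ghw, the $i$-th bag is $\mathrm{var}(\gamma_i)\cup\{z_\ell\}$. It is covered by $\gamma_i$ and $\gamma_\ell$.
- For tw, it is $\{z_{i-1},z_i,z_\ell\}$, and it receives a leaf with bag $\mathrm{var}(\gamma_i)$. By condition 1, each atom of $G$ has at most $k+1$ variables, and hence so does $\gamma_i$.

Since $k\ge2$, we obtain $w(H)\le k$.

*Equivalence.* Mapping copies to their originals gives $H\to G$. Let $I=\mathrm{chase}(H)$. If $Q_c$ starts at $a$, let $e_t(c)$ be the element of $I$ reached from $[a^t]$ along the sequence of FDs that labels $Q_c$. It exists because of the chains, and it is unique because $I$ satisfies $\Sigma$. The chain for $b\to_\varphi c$ shows that $e_t(b)\to_\varphi e_t(c)$. Moreover, $e_t(a)=[a^t]$ for $a\in\beta(t)$. Together with the atoms of kind (a), this verifies the hypotheses of Lemma 5. Thus $G\to I$. □

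### 3.1 Upper Bounds

**Theorem 6.** *Let $w\in\{\mathrm{tw},\mathrm{ghw}\}$ and $k\ge2$. Suppose that a constant-free CQ of size $n$ has a reformulation of $w$-width at most $k$ under a set of unary FDs. Then it has:*

1. *one of $w$-width at most $k$ and size $O((n+1)^{k+6})$; and*
2. *one of size $O(n^5)$, with treewidth at most $2k+1$ if $w=\mathrm{tw}$, and with ghw at most $2k$ if $w=\mathrm{ghw}$.*

*Proof.* Take a scaffold of $w$-width at most $k$ for the reduced query. Enlarging labels preserves both scaffold conditions. For ghw, we may thus assume that each label is the variable set of at most $k$ atoms. In either case, at most $M=(n+1)^{k+1}$ distinct labels occur.

Repeatedly delete leaves at which no atom is placed. Call a node *principal* if an atom is placed there or its degree is at least three. There are at most $2n$ principal nodes. They divide the tree into fewer than $2n$ paths, which we call *segments*. All edges of a segment are crossed by the same variables.

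If two interior nodes of a segment have the same label, remove the part between them and identify them. This eventually leaves at most $2n(M+1)$ nodes, and Lemma 4 gives item 1.

For item 2, consider a segment with ends $s,t$. Its crossing variables lie in both $\mathrm{cl}(\beta(s))$ and $\mathrm{cl}(\beta(t))$. We may therefore replace its interior by one node labelled $\beta(s)\cup\beta(t)$. The resulting scaffold has at most $4n$ nodes and the stated width. Apply Lemma 4 again. □

**Theorem 7.** *For $w\in\{\mathrm{tw},\mathrm{ghw}\}$, $\mathsf{SemWidth}(w)$ is in PSPACE. It is NP-complete for every fixed $k\ge2$.*

*Proof.* Compute the reduced query in polynomial space. Guess the principal nodes of a scaffold, their labels, the placement of the atoms, and which principal nodes are joined by segments. This determines the crossing variables of each segment. Then guess the labels along each segment one at a time, checking smallness and the scaffold conditions. This uses polynomial space, and NPSPACE = PSPACE.

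For fixed $k$, guess the polynomially large query $H$ of Theorem 6(1), a decomposition with its covers, and homomorphisms $H\to\mathrm{chase}(q)$ and $q\to\mathrm{chase}(H)$. Hardness already holds for $\Sigma=\emptyset$ [6, 2]. □

## 4. Lower Bounds over Binary Predicates

Along a segment, a scaffold must exchange one set of variables for another while keeping every crossing variable determined. We use this to encode reconfiguration problems. In this section the schema consists of three binary predicates $L,R,E$, and the constraints are
$$\Sigma_2=\{L:1\to2,\ \ R:1\to2\}.$$

### 4.1 From Reconfiguration to Reformulation

Consider a finite set $\Pi$ of *tokens* and a nonempty family $\mathcal C$ of subsets of $\Pi$, called *clauses*. A *solution* is a set of tokens that meets every clause. A *system* consists of $\Pi$, $\mathcal C$ and two solutions $\sigma_0,\sigma_1$ of the same size $d\ge2$.

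A *$c$-route* of length $\ell$ is a sequence $\tau_1,\dots,\tau_\ell$ of sets of at most $c$ tokens such that $\sigma_0\subseteq\tau_1$, $\sigma_1\subseteq\tau_\ell$, and each $\tau_i\cap\tau_{i+1}$ is a solution. A $c$-route exists iff $\sigma_0$ can be changed into $\sigma_1$, one insertion or deletion at a time, through solutions of size at most $c$. This is set cover reconfiguration, with tokens as the sets and clauses as the elements to be covered.

**Proposition 8.** *From a system, one can construct in polynomial time a Boolean CQ $G$ over $\{L,R,E\}$ such that, under $\Sigma_2$ and for every $c\ge d+1$:*

1. *If there is a $c$-route, then $G$ has a reformulation of treewidth at most $c-1$.*
2. *If $G$ has a reformulation of ghw at most $c$ with $N$ variables, then there is a $c$-route of length at most $N$.*

*Proof.* Delete tokens that occur in no clause and in neither $\sigma_0$ nor $\sigma_1$. We may also assume $\sigma_0\cap\sigma_1=\emptyset$. To achieve this, give each common token a twin that lies in the same clauses, and use the twin in $\sigma_1$. An old $c$-route extends to a new one by swapping tokens for their twins one at a time. A new $c$-route projects to an old one of the same length.

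*The query.* The *demands* are the clauses and, in addition, the singletons $\{p\}$ for $p\in\sigma_0\cup\sigma_1$. Each demand receives $4d$ *ground variables* of its own. Let $Z$ be the set of ground variables of the clauses. For $j=0,1$, let $W_j$ be the set of those of the singletons from $\sigma_j$.

Order the ground variables linearly, with $W_0<Z<W_1$. Add $E(u,u')$ whenever $u<u'$, unless $u\in W_0$ and $u'\in W_1$. Thus $Z\cup W_0$ and $Z\cup W_1$ are cliques.

For each token $p$, list the ground variables of all demands that contain $p$ as $u_1,\dots,u_\lambda$. We allow repetitions, and choose the lists to be pairwise different and of the same length
$$\lambda=|Z\cup W_0\cup W_1|+\lceil\log_2|\Pi|\rceil .$$
This is possible because each list has at least two variables available for each of its last $\lceil\log_2|\Pi|\rceil$ entries. Add the *comb* of $p$, which has new *comb variables* $p_1,\dots,p_\lambda$ and the atoms
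$$L(p_i,p_{i+1})\quad(i<\lambda),\qquad R(p_i,u_i)\quad(i\le\lambda).$$
We identify $p$ with $p_1$. This completes $G$.

The query satisfies $\Sigma_2$. Its $E$-atoms form a directed acyclic graph with a Hamiltonian path on the ground variables, so every endomorphism fixes these variables. An endomorphism must also send the $L$-path of each comb onto that of a comb with the same list, hence onto itself. So $G$ is reduced.

*Item 1.* We build a scaffold whose labels have at most $c$ elements; note that $c\ge3$. Start with a path labelled $\sigma_0,\tau_1,\dots,\tau_\ell,\sigma_1$, with ends $t_0$ and $t_1$.

Assign to *side 1* the combs of the tokens in $\sigma_1$ and the $E$-atoms that meet $W_1$. Assign all other atoms to *side 0*. The atoms of side $j$ will be placed in subtrees attached to $t_j$. Only variables of $Z$ occur on both sides, and the closure of any solution contains $Z$. Hence condition 2 holds along the path.

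Every ground variable on side $j$ lies in $\mathrm{cl}(\sigma_j)$. We place the atoms of that side as follows.

- For $E(u,u')$, choose $p,p'\in\sigma_j$ with $u\in\mathrm{cl}(p)$ and $u'\in\mathrm{cl}(p')$. Attach to $t_j$ a path of two nodes, labelled $\{p,p',u\}$ and $\{p',u,u'\}$, and place the atom at its end. Only $u,u'$ can cross the new edges, and both lie in the required closures.
- For the comb of $p$, attach to $t_j$ a node labelled $\sigma_j\cup\{p\}$. For each atom $\alpha$ of the comb, give this node a leaf labelled $\{p\}\cup\mathrm{var}(\alpha)$, and place $\alpha$ there. Only ground variables of side $j$ cross the edge to $t_j$. The variables crossing an edge to a leaf lie in $\mathrm{cl}(p)$.

This is a scaffold, and Lemma 4 applies.

*Item 2.* If $c\ge2d$, the single set $\sigma_0\cup\sigma_1$ is a route. So let $c<2d$. Lemma 3 gives a scaffold with at most $N$ nodes, each of whose labels is covered by at most $c$ atoms. In particular, each label has fewer than $4d$ variables.

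Let $\tau(t)$ be the set of tokens that have a comb variable in $\beta(t)$. No atom contains comb variables of two tokens, so $|\tau(t)|\le c$. We also have:

> (∗) If $X$ is a subset of a label and $\mathrm{cl}(X)$ contains all ground variables of a demand, then $X$ contains a comb variable of a token in that demand.

Indeed, one of those $4d$ ground variables is outside $X$, and it can only be reached from such a comb variable.

For a ground variable $u$, let $T_u$ be the least subtree that contains the places of all atoms with $u$. The variable $u$ crosses every edge of $T_u$, and $u\in\mathrm{cl}(\beta(t))$ at every node of $T_u$. Since $Z\cup W_j$ is a clique, the subtrees of its members intersect pairwise. By the Helly property they share a node $s_j$. By (∗), $\sigma_j\subseteq\tau(s_j)$.

The path from $s_0$ to $s_1$ lies in $T_u$ for every $u\in Z$. Thus $Z\subseteq\mathrm{cl}(\beta(s)\cap\beta(t))$ for each of its edges $st$. By (∗), $\tau(s)\cap\tau(t)$ is a solution. The sets $\tau(t)$ along this path form the required route. □

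### 4.2 Complexity

We use the following theorem of Hirahara and Ohsaka [10], restated in our terms. *For each fixed $0<\varepsilon<1$, it is PSPACE-hard to distinguish systems that have a $(d+1)$-route from systems that have no $c$-route with $c\le(2-\varepsilon)(d+1)$.*

**Theorem 9.** *Fix the schema $\{L,R,E\}$, the keys $\Sigma_2$, and $0<\varepsilon<1$. Given a Boolean CQ and $k\ge2$, it is PSPACE-hard to distinguish the following cases:*

- *it has a reformulation of treewidth at most $k$, and hence of ghw at most $k+1$;*
- *it has no reformulation of ghw at most $(2-\varepsilon)(k+1)$.*

*Consequently, for $w\in\{\mathrm{tw},\mathrm{ghw}\}$:*

1. *$\mathsf{SemWidth}(w)$ is PSPACE-complete, even for this schema and these keys.*
2. *Unless NP = PSPACE, there is no polynomial $p$ such that, for all $k\ge2$, every CQ of size $n$ with a reformulation of $w$-width at most $k$ has one of $w$-width at most $(2-\varepsilon)k$ and size at most $p(n)$.*

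*Proof.* Apply Proposition 8, with $k=d$. Item 1 follows by using the width bound $d$ for tw and $d+1$ for ghw, together with Theorem 7.

Suppose that a polynomial as in item 2 exists. For either choice of $w$, each query in the first case then has a polynomially large reformulation of ghw at most $(2-\varepsilon)(d+1)$. No query in the second case has one. Guessing such a reformulation, its decomposition and the two homomorphisms separates the cases in NP. □

Thus the factor two in Theorem 6(2) is optimal unless NP = PSPACE.

### 4.3 Size

**Theorem 10.** *For all $k,m\ge2$, there is a Boolean CQ over $\{L,R,E\}$ of size $O(k^6m^2)$ with the following properties under $\Sigma_2$. It has a reformulation of treewidth at most $k$. Every reformulation of ghw at most $k+1$, and in particular every one of treewidth at most $k$, has at least $m^{\lfloor k/2\rfloor}$ variables.*

Letting $m$ grow shows that the exponent in Theorem 6(1) must be linear in $k$.

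For the proof, call a system an *assignment system* if its tokens are pairs (coordinate, value) over $d$ coordinates, and the tokens of each coordinate form a clause. Its solutions of size $d$ are then the satisfying assignments. Two of them are *adjacent* if they differ in exactly one coordinate.

**Lemma 11.** *An assignment system has a $(d+1)$-route iff $\sigma_0$ and $\sigma_1$ are connected through adjacent satisfying assignments. The length of any such route is at least their distance in this graph.*

*Proof.* The unions of consecutive assignments on a path form a route. Conversely, take a $(d+1)$-route of length $\ell$. If $\tau_i\ne\tau_{i+1}$, their intersection has at most $d$ tokens, so it is a satisfying assignment. List $\sigma_0$, these intersections, and $\sigma_1$. The list has at most $\ell+1$ entries. Consecutive entries lie in a common set $\tau_i$, so they are equal or adjacent. □

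Connectivity between two satisfying assignments of a 3-CNF formula is PSPACE-complete [9]. Hence Lemma 11 also gives Theorem 9(1) without appeal to [10].

*Proof of Theorem 10.* We define assignment systems with $2r$ coordinates over $\{0,\dots,m\}$ by induction on $r$. The recursion is a many-valued analogue of the exponentially long paths in [9]. For $r=0$, both distinguished assignments are empty.

Given the system for $r$, with assignments $\sigma_0,\sigma_1$, keep its clauses and add two coordinates $y,z$. Impose the following conditions:

- for each $a\leq m$, if $z=a$ then $y\in\{a,a+1\}$;
- for each $a<m$ and each old coordinate $x$, if $(y,z)=(a+1,a)$ then $x$ has the value given by $\sigma_{(a+1)\bmod2}$.

Each condition is one clause, because "$z\ne a$" is a disjunction of tokens. The new distinguished assignments are $(\sigma_0,0,0)$ and $(\sigma_1,m,m)$.

Under changes of one coordinate, the allowed values of $(y,z)$ form the path
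$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (m,m).$$
At each $(a,a)$, the old coordinates may move freely among their satisfying assignments. By induction, the new distinguished assignments are therefore connected.

Any connecting path must reach the positions $(a+1,a)$ in order. Its old coordinates thus travel between $\sigma_0$ and $\sigma_1$ at least $m$ times. The distances satisfy $\Delta_{r+1}\ge m\Delta_r+2m$, so $\Delta_r\ge m^r$ for $r\ge1$.

Take $r=\lfloor k/2\rfloor$. If $k$ is odd, add a coordinate with a single value. Then $d=k$, and there are $O(km)$ tokens and $O(k^2m)$ clauses. The query of Proposition 8 has $O(k^3m)$ ground variables, and hence size $O(k^6m^2)$. Both properties follow from that proposition with $c=k+1$, and from Lemma 11. □

## 5. Acyclicity Beyond Binary Predicates

The chains in Lemma 4 create cycles. At width one, the equalities that they enforce must be obtained from the atoms of the query itself. We now study when this is possible.

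### 5.1 The Unravelling

Let $G$ be a CQ that satisfies $\Sigma$. Consider the infinite rooted tree in which each node has an atom of $G$ as its *type*, and has one child of every type. The type of the root is arbitrary.

A node $t$ of type $\alpha$ carries a copy of $\alpha$, with a variable $a^t$ for each $a\in\mathrm{var}(\alpha)$. If $a$ also occurs in the type of the parent $s$ of $t$, then $a^t=a^s$. Otherwise $a^t$ is fresh. These atoms form an acyclic instance $U$, with a homomorphism $h:a^t\mapsto a$ to $G$. Put $I=\mathrm{chase}(U)$. We use two properties.

**(U1)** If the type of $t$ and an atom $\alpha$ both contain a set $X$ of variables, then some node of type $\alpha$ has the same copies of $X$ as $t$. Indeed, the child of $t$ of that type does.

**(U2)** Let $H$ be acyclic, let $h':H\to G$, and let $\gamma\in H$. For every node $t$ of type $h'(\gamma)$, there is $\lambda:H\to U$ with $h\circ\lambda=h'$ that sends $\gamma$ to the atom of $t$. To see this, root a join tree of $H$, with a node for every atom, at $\gamma$. Then send children to children of the appropriate types.

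**Lemma 12.** *$G$ is semantically acyclic iff $G\to I$. If $G$ is reduced, the homomorphism can be chosen to send each $a$ to the class of a copy of $a$.*

*Proof.* An acyclic reformulation $H$ maps to $U$ by (U2), so $G\to\mathrm{chase}(H)\to I$. Conversely, a homomorphism $G\to I$ uses finitely many atoms and identifications. Each identification has a finite derivation. Hence $G\to\mathrm{chase}(H)$, where $H$ consists of the atoms on some finite subtree of $U$. This $H$ is an acyclic reformulation. The last claim follows as in (1). □

Combining (U1) with (U2) for $H=U$ gives:

**Lemma 13.** *If the types of $s$ and $t$ both contain $X$, there is an endomorphism $\lambda$ of $U$ with $h\circ\lambda=h$ and $\lambda(a^s)=a^t$ for all $a\in X$. It induces an endomorphism of $I$.*

### 5.2 One Dependency

Suppose that $\Sigma$ consists of one unary FD. Write $f$ for the partial function given by the arcs, both in $G$ and in $I$. By (U1), whenever $f^i(a)$ is defined, so is $f^i[a^t]$, and it is the class of a copy of $f^i(a)$.

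**Theorem 14.** *Let $R$ be binary with the key $R:1\to2$, and let $S$ be ternary and unconstrained. For each $m\ge2$, there is a semantically acyclic Boolean CQ with $5m-2$ atoms whose acyclic reformulations all have at least $2^{m-1}$ atoms.*

*Proof.* The query $G$ has variables $v_0,\dots,v_{2m}$. It contains $R(v_i,v_{i+1})$ for $i<2m$, the atom $S(v_0,v_1,v_2)$, and, for each even $i\le2m-4$,
$$S(v_i,v_{i+2},v_{i+3}),\qquad S(v_i,v_{i+3},v_{i+4}),\qquad S(v_i,v_{i+2},v_{i+4}).\tag{2}$$
It is reduced, since its $R$-atoms form a path through all variables.

*Semantic acyclicity.* Suppose that $i<j$ and that $v_i,v_j$ share an atom. Call $(i,j)$ *good* if $[v_j^t]=f^{j-i}[v_i^t]$ at every node $t$ whose type contains both. By (U1), it suffices to check the nodes of one such type. Hence each $(i,i+1)$ is good. Moreover, if $i<j<l$ index an $S$-atom and $(i,j)$ is good, then $(j,l)$ is good iff $(i,l)$ is good.

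It follows that $(0,2)$ is good. If $(i,i+2)$ is good, the atoms in (2) successively show that $(i,i+3)$, $(i,i+4)$ and $(i+2,i+4)$ are good. So all pairs are good.

Choose a copy $x$ of $v_0$, and put $g(v_i)=f^i[x]$. Let $\alpha$ be an atom whose least variable is $v_i$. By (U1), some node $t$ of type $\alpha$ has $[v_i^t]=g(v_i)$. By goodness, the image of its atom in $I$ is $g(\alpha)$. Thus $G\to I$, and Lemma 12 applies.

*Size.* Define a symmetric weight on pairs of variables that share an atom by
$$\omega(v_i,v_i)=0,\qquad\omega(v_i,v_{i+1})=1,\qquad\omega(v_{2j},v_{2j+e})=2^j\quad(e=2,3,4).$$
The three weights in an $S$-atom are $(2^j,2^j,1)$ or $(2^j,2^j,2^{j+1})$. So the triangle inequality holds within every atom. We also need a property of acyclic instances:

> (†) If $x_0,\dots,x_\ell$ is a walk with $\ell\ge2$ whose ends share an atom, then $x_0,x_j,x_\ell$ share an atom for some $0<j<\ell$.

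To prove it, take a join tree and consider the nodes containing $x_0$, those containing $x_\ell$, and those containing some $x_j$ with $0<j<\ell$. These three subtrees intersect pairwise, so they have a common node.

Let $H$ be an acyclic reformulation, and now take $h,g$ as in (1). Induction using (†) shows that a walk between variables $x,y$ that share an atom has length at least $\omega(h(x),h(y))$.

By Lemma 2, the members of each class $g(v_i)$ are connected by walks. Consecutive classes are joined by $R$-atoms. Some atom of $H$ contains both an $x\in g(v_{2m-2})$ and a $y\in g(v_{2m})$. A shortest walk from $x$ to $y$ therefore exists, and it uses at least $2^{m-1}$ distinct $R$-atoms. □

So guessing a reformulation no longer gives an NP algorithm. The NP bound holds nonetheless.

**Theorem 15.** *Semantic acyclicity of constant-free CQs under a single FD $P:i\to j$ is NP-complete, with no bound on the arity of the schema.*

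Call an atom $\alpha$ of $G$ *tight* if, for a node $t$ of type $\alpha$, the map $a\mapsto[a^t]$ extends to an arc-preserving map from $\mathrm{cl}(\mathrm{var}(\alpha))$ to $I$. By Lemma 13, the choice of $t$ is irrelevant.

**Lemma 16.** *Let $G$ satisfy $\Sigma$. If all its atoms are tight and it has a scaffold of ghw-width one, then it is semantically acyclic. The converse holds if $G$ is reduced.*

*Proof.* Enlarge each label to the variable set of an atom, and call that atom the type of the node. Move each atom $\alpha$ to a new leaf of type $\alpha$ attached to $t_\alpha$. Root the scaffold and map it into the tree of $U$, preserving types and sending children to children. Tightness supplies the maps required by Lemma 5. Hence $G\to I$.

Conversely, Lemma 3 supplies the scaffold. The homomorphism of Lemma 12 sends each $\alpha$ to the image in $I$ of the atom at a node of type $\alpha$. It is therefore the required extension. □

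The next lemma is proved in the appendix.

**Lemma 17.** *Given one unary FD and a CQ $G$ that satisfies it, one can decide in polynomial time whether all atoms of $G$ are tight.*

*Proof of Theorem 15.* Guess a subquery $G$ of $\mathrm{chase}(q)$, a homomorphism $\mathrm{chase}(q)\to G$, and a polynomially large scaffold of ghw-width one for $G$. Accept if all atoms of $G$ are tight. Lemma 16 gives soundness. For completeness, choose $G$ to be the core, and shorten its scaffold as in the proof of Theorem 6(1). The shortening did not use $k\ge2$. Hardness follows from the constraint-free case [6], by putting the FD on an unused predicate. □

### 5.3 Two Dependencies

Theorem 15 cannot be extended to two FDs.

**Theorem 18.** *Semantic acyclicity of Boolean CQs is undecidable over the fixed schema with binary $L,R$ and ternary $S$, under the two keys $\Sigma_2$.*

*Proof.* Let $K$ be a finite connected two-dimensional simplicial complex, and fix a spanning tree. The fundamental group $\Gamma$ of $K$ has the following presentation [13, Chapter 3]. There is a generator $\gamma(u,v)$ whenever $\{u,v\}$ is a vertex or an edge. The relations are $\gamma(u,v)=1$ for tree edges, and
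$$\gamma(u,v)\,\gamma(v,w)=\gamma(u,w)\quad\text{whenever }\{u,v,w\}\text{ is a simplex}.\tag{3}$$
Every finite group presentation can be turned effectively into such a complex. By the Adian–Rabin theorem [12], it is thus undecidable whether $\Gamma$ is trivial.

We build a query $G$. For each triangle $\{u,v,w\}$ of $K$, add $S(u,v,w)$ in one arbitrary order. For each vertex $v$, with neighbours $w_1,\dots,w_d$, put $v_0=v$ and introduce variables $v_1,\dots,v_d$. For $1\le i\le d$, add
$$L(v_{i-1},v_i),\qquad R(v_i,w_i),\qquad S(v,v_{i-1},v_i),\qquad S(v,v_i,w_i).$$
Then $G$ satisfies $\Sigma_2$, and its arcs form a strongly connected graph. Every endomorphism has an idempotent power. That power fixes some variable, and therefore fixes everything reachable from it. Hence $G$ is reduced. By Lemma 12, it suffices to show that $G\to I$ iff $\Gamma$ is trivial.

($\Leftarrow$) Let $V_a$ be the set of classes of copies of $a$. For $a,b$ that share an atom, let $\rho_{ab}$ be the set of all pairs $([a^t],[b^t])$. By (U1), its domain is $V_a$, and all its pairs are realized at nodes of any one type that contains $a$ and $b$. This has two consequences.

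- If there is an arc from $a$ to $b$, then $\rho_{ab}$ is a function.
- If $a,b,c$ share an atom and $\rho_{ab},\rho_{bc}$ are functions, then $\rho_{ac}$ is their composition.

By induction on $i$, each $\rho_{vv_i}$ is a function, and hence so is each $\rho_{vw_i}$. For every edge $uv$ of $K$, the relations $\rho_{uv}$ and $\rho_{vu}$ are therefore inverse bijections. They compose along triangles as in (3).

Identify the sets $V_v$ along the spanning tree. The bijections then define a right action of $\Gamma$. As $\Gamma$ is trivial, we can choose $g(v)\in V_v$ with $\rho_{uv}(g(u))=g(v)$ for every edge. Put $g(v_i)=\rho_{vv_i}(g(v))$.

Consider an $S$-atom, with first entry $v$. For each of its variables $a$, the relation $\rho_{va}$ is a function that sends $g(v)$ to $g(a)$. So a node $t$ of this type with $[v^t]=g(v)$ has $[a^t]=g(a)$ for all its variables. Each $L$-atom and each $R$-atom lies within the variables of an $S$-atom, and is handled by (U1). Thus $g$ is a homomorphism to $I$.

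($\Rightarrow$) Extend $\gamma$ to variables that share an atom by reading each $v_i$ as $v$. The variables of any atom then give a simplex of $K$. Define an instance $J$ on $\mathrm{var}(G)\times\Gamma$. It contains $P((a_1,\mu_1),\dots,(a_r,\mu_r))$ whenever $P(a_1,\dots,a_r)\in G$ and
$$\mu_j=\mu_i\,\gamma(a_i,a_j)\quad\text{for all }i,j.$$
The instance $J$ satisfies $\Sigma_2$.

Label the variables of $U$ by elements of $\Gamma$, from the root down. At a node $t$, choose an already labelled variable $a^t$, or give one variable the label $1$ if there is none. If $a^t$ has label $\mu$, give each $b^t$ the label $\mu\,\gamma(a,b)$. This agrees with the labels inherited from the parent. By (3), it defines a homomorphism $U\to J$, which factors through $I$.

Composing with the homomorphism of Lemma 12 gives a homomorphism $a\mapsto(a,\mu(a))$ from $G$ to $J$. The ends of each edge $uv$ of $K$ share an atom, so $\mu(v)=\mu(u)\gamma(u,v)$. The tree edges force $\mu$ to be constant on the vertices of $K$. Hence every generator of $\Gamma$ equals $1$. □

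The difficulty is confined to width one. Each query in this reduction has a scaffold of ghw-width two: take a star with centre $\{v\}$ and leaves $\{v\}\cup\mathrm{var}(\alpha)$.

## 6. Conclusions

For constant-free CQs under unary FDs, the NP bound of [3] extends to every fixed width $k\ge2$, but its linear size bound does not extend to all widths. Reformulations have worst-case size $n^{\Theta(k)}$, and the problem is PSPACE-complete when $k$ is part of the input. For acyclicity over arbitrary schemas, the NP bound holds for one unary FD, and decidability fails for two.

We leave three questions open. (i) What is the exact exponent of the size bound? Our results place it between $\lfloor k/2\rfloor/2$ and $k+6$ for treewidth. (ii) Can the superpolynomial size bound at width $(2-\varepsilon)k$ be proved without a complexity assumption? (iii) What is the complexity of $\mathsf{SemWidth}(w)$ under a single unary FD?

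## Appendix

### Proof of Lemma 17

For $a\in\mathrm{var}(G)$, call $(b,c)$ an *$a$-pair* if $b,c$ share an atom and $a\in\mathrm{cl}(b)\cap\mathrm{cl}(c)$. We allow $b=c$. Let $D_a(b,c)$ be the set of net lengths of walks from $b^t$ to $c^t$ in $U_a$, where the type of $t$ contains $b$ and $c$. By Lemma 13, this set does not depend on $t$.

We claim that all atoms are tight iff the following hold:

**(T1)** $D_a(b,c)\ne\emptyset$ for every $a$ and every $a$-pair $(b,c)$.

**(T2)** If $a$ lies on a cycle of $f$ of length $r$, then $r\in D_a(a,a)$.

*Necessity.* Let $(b,c)$ be an $a$-pair, with $f^i(b)=f^j(c)=a$. By (U1), $U_a$ contains directed paths of lengths $i$ and $j$ starting at $b^t$ and $c^t$. Tightness says that their ends are identified in $I$. By Lemma 2, $i-j\in D_a(b,c)$. This gives (T1). Taking $b=c=a$, $i=r$ and $j=0$ gives (T2).

*Sufficiency.* First suppose that $a$ lies on a cycle of length $r$, and let $x$ be a copy of $a$. By (T2), there is a closed walk at $x$ of net length $r$. Hence $f^{N+r}[x]=f^N[x]$ for all large $N$. Taking $N$ divisible by $r$, we find a copy $y$ of $a$ with $f^r[y]=[y]$. By Lemma 13, this equation holds for every copy of $a$.

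Now let $a$ be arbitrary. For $x$ in $U_a$, put
$$F_a(x)=f^i[x],\qquad\text{where }f^i(h(x))=a.$$
If $a$ is not on a cycle, then $i$ is unique. Otherwise two choices of $i$ differ by a multiple of the cycle length, and they give the same value by the previous paragraph.

The function $F_a$ takes equal values at the two ends of each arc of $U_a$. By (T1), $F_a(b^t)=F_a(c^t)$ for every $a$-pair $(b,c)$ in the type of $t$. Thus, for $t$ of type $\alpha$, the map
$$f^i(b)\mapsto f^i[b^t]\qquad(b\in\mathrm{var}(\alpha))$$
is well defined. It preserves arcs, so $\alpha$ is tight. This proves the claim.

*Testing (T1).* Fix $a$ and drop the subscript. The sets $D(b,c)$, indexed by the $a$-pairs, form the least family that is closed under these rules:

1. $0\in D(b,b)$.
2. If $f(b)=c$, then $1\in D(b,c)$ and $-1\in D(c,b)$.
3. If $b,c,e$ share an atom, then $D(b,c)+D(c,e)\subseteq D(b,e)$.

The rules clearly hold. Minimality follows by induction on the length of a walk, splitting it by property (†) from the proof of Theorem 14. A polynomial-time fixpoint computation therefore finds the nonempty sets, and decides (T1).

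*Testing (T2).* Assume (T1). When the computation first finds $D(b,c)$ to be nonempty, record one member $d(b,c)$, with $d(b,b)=0$. Each recorded number is $0$, $\pm1$, or the sum of two earlier ones. So all of them have polynomially many bits.

Let $\delta$ be the greatest common divisor of the following numbers:

- $d(b,c)-1$ and $d(c,b)+1$, for each instance of rule 2;
- $d(b,c)+d(c,e)-d(b,e)$, for each instance of rule 3.

Induction on the rules gives $D(b,c)\subseteq d(b,c)+\delta\mathbb Z$. In particular, $D(a,a)\subseteq\delta\mathbb Z$.

Conversely, each listed number is a difference of two members of one set $D(b',c')$. It is therefore the net length of a closed walk, and lies in $D(b',b')$. Each $D(b,b)$ is a subgroup of $\mathbb Z$. Rules 2 and 3 give $D(b,b)=D(c,c)$ for every $a$-pair with $f(b)=c$, so all these subgroups equal $D(a,a)$.

Hence $D(a,a)=\delta\mathbb Z$, and (T2) holds at $a$ iff $r\in\delta\mathbb Z$. This can be checked in polynomial time. □
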